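\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{dsfont}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\allowdisplaybreaks

\title[Large deviation inequalities for partial VC classes]{\bf Explicit large deviation inequalities for partial VC classes and at the optimal fat-shattering scale, with applications to information-based complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove large deviation inequalities with small numerical constants for empirical processes indexed by a partial Vapnik--Chervonenkis class, that is, by sets whose membership may be left undecided on part of the space. For index $d$ and sample size $n$, the supremum exceeds $\sqrt{3(d+1)n}+\sqrt{nx/2}$ with probability at most $e^{-x}$. Its tail has the same exponent as for a single set, with a polynomial prefactor, although such classes need not have polynomial covering numbers. The bounds carry over, at the optimal scale, to classes of functions of finite fat-shattering dimension, and they give explicit error bounds for numerical integration.
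\end{abstract}

\maketitle

\section{Introduction and statement of results} \label{sec:int}

Consider a probability space $(\X,\mathcal{X},\p)$, an i.i.d.\ sample $\xi_1,\dots,\xi_n$ from $\p$, and the empirical measure $\p_n=\frac1n\sum_{i=1}^n\delta_{\xi_i}$. For a countable class $\mathcal{C}\subset\mathcal{X}$, the quality of $\p_n$ as an approximation of $\p$ is measured by
\begin{equation} \label{Zord}
Z=n\sup_{C\in\mathcal{C}}|\p_n(C)-\p(C)|.
\end{equation}
If $\mathcal{C}$ is a Vapnik--Chervonenkis class (VC class) of index $d$, a theorem of Talagrand~\cite{tal}, combined with the entropy bounds of Haussler~\cite{hauss}, gives
\begin{equation} \label{talagrand}
\Pr\big(Z\geq t\sqrt n\big)\leq \frac{c}{t}\left(\frac{ct^2}{d}\right)^d e^{-2t^2},\qquad t\geq c\sqrt d,
\end{equation}
with an unspecified absolute constant $c$. Motivated by numerical integration, Aistleitner~\cite{ais} proved the explicit inequality
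\begin{equation} \label{old}
\Pr\left(Z\geq 1015(1+\eta)d\left(1+\sqrt{1+\frac{2n}{1015d}}\right)+2\sqrt{nx}+\left(2.5+32\eta^{-1}\right)x\right)\leq 2e^{-x}
\end{equation}
for $\eta,x>0$. Its main term is about $45\sqrt{dn}$. Other explicit estimates are due to Baraud~\cite{bar}, for the expected value, and to Portier~\cite{port}, for relative deviations in terms of the number of traces on $2n$ points.\\

We improve~\eqref{old} both in its hypothesis and in its conclusion. A \emph{bracket} is a pair $(A,C)$ of measurable sets with $A\subset C$. We think of it as a set which contains the points of $A$, omits the points outside $C$, and is undecided on $C\setminus A$. A family $\mathcal{B}$ of brackets \emph{shatters} a finite set $S$ if for every $T\subset S$ there is an $(A,C)\in\mathcal{B}$ with $T\subset A$ and $(S\setminus T)\cap C=\emptyset$. If no set of more than $d$ points is shattered, we call $\mathcal{B}$ a \emph{partial VC class of index at most $d$}. These are the partial concept classes of learning theory; see~\cite{ahhm,bl}. We put
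\begin{equation} \label{Z}
Z^+=n\sup_{(A,C)\in\mathcal{B}}\big(\p_n(A)-\p(C)\big),\qquad Z^-=n\sup_{(A,C)\in\mathcal{B}}\big(\p(A)-\p_n(C)\big),\qquad Z=\max(Z^+,Z^-).
\end{equation}
Ordinary VC classes are the case where $A=C$ for all brackets, and then~\eqref{Z} is~\eqref{Zord}.\\

The proofs of~\eqref{talagrand} and~\eqref{old} do not extend to this setting, because Haussler's bound $(c/\ve)^d$ fails there. Alon, Hanneke, Moran and Waknine~\cite{ahmw} showed that $(1/\ve)^{cd\log(1/\ve)}$ sets may be needed to approximate a partial class of index $d$ within $\ve$. Even the rate $\sqrt{dn}$ is recent. It was obtained by chaining in~\cite{ahmw}, for classes of functions, and by Zou~\cite{zou}, for Rademacher averages of partial classes. Both results are stated with unspecified constants. Theorem~\ref{th1} shows that, in spite of their larger entropy, partial classes satisfy inequalities of the types~\eqref{talagrand} and~\eqref{old}, with small constants.\\

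For $d\geq1$ and $y>0$ we write
\begin{equation} \label{M}
M_d(y)=\frac35\,\Gamma e^{\Gamma},\qquad\text{where}\qquad \Gamma=d\big(3+\log\max\{y/d,15\}\big).
\end{equation}
For $y\geq15d$ this is $(e^3y/d)^d$ times a logarithmic factor. For $0<a<b$ we write
$$
\kappa(a,b)=b-a-a\log(b/a).
$$

\begin{theorem} \label{th1}
Let $\mathcal{B}$ be a countable partial VC class of index at most $d$, where $d\geq1$, and let $Z$ be given by~\eqref{Z}. Then the following holds for every $n\geq1$.

\textup{(a)} We have $\E(Z)\leq\sqrt{3(d+1)n}$, and for all $x>0$
$$
\Pr\left(Z\geq\sqrt{3(d+1)n}+\sqrt{nx/2}\right)\leq e^{-x}.
$$

\textup{(b)} For all $t>0$
$$
\Pr\left(Z\geq t\sqrt n\right)\leq 2M_d(8t^2)\,e^{-2t^2}.
$$

\textup{(c)} Let $0<p<q<1$, $K=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ and $\kappa=\kappa\big(\frac{1-q}{1-p},\frac qp\big)$. Then
$$
\Pr\big(\p(C)\leq p\text{ and }\p_n(A)\geq q\text{ for some }(A,C)\in\mathcal{B}\big)\leq M_d(n\kappa)\,e^{-nK}.
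$$
\end{theorem}

For ordinary classes, (a) replaces the main term $45\sqrt{dn}$ of~\eqref{old} by $\sqrt{3(d+1)n}$ and removes the terms linear in $d$ and $x$. The exponents in (b) and (c) are those of Hoeffding and Chernoff for one fixed set. The proof of Theorem~\ref{th1} also gives a version for sets of small measure.

\begin{corollary} \label{co1}
In the setting of Theorem~\ref{th1}, suppose that $\p(C)\leq p$ for all $(A,C)\in\mathcal{B}$, where $p>0$. Then for all $x>0$
$$
\Pr\left(Z\geq\sqrt{2npx}+2x/3\right)\leq 2M_d(x/p)\,e^{-x}.
$$
\end{corollary}

The next result shows that for every $p$ and $q$, and for large $d$, the prefactor in (c) has the right form: only the constant $e^3$ in its base could be lowered. For $p=(1-\ve)/2$ and $q=(1+\ve)/2$ we have $K\sim2\ve^2$ and $\kappa\sim8\ve^2$ as $\ve\to0$, so the same applies to (b).

\begin{proposition} \label{lower}
Let $p,q,K,\kappa$ be as in Theorem~\ref{th1}\,\textup{(c)}, fix an integer $m$ with $m\kappa\geq4/\min(p,1-p)^2$, and let $n=md$. There are ordinary VC classes of index at most $d$ for which, as $d\to\infty$, the probability in \textup{(c)} is at least
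$$
\left(\frac{n\kappa}{17d}\right)^d e^{-nK-o(d)}.
$$
\end{proposition}

Partial classes allow us to treat families of functions which are not VC subgraph classes. Let $0\leq\gamma<1$. A class $\mathcal{F}$ of functions \emph{$\gamma$-shatters} the points $x_1,\dots,x_m$ if there are numbers $u_1,\dots,u_m$ such that for every $I\subset\{1,\dots,m\}$ some $f\in\mathcal{F}$ satisfies
$$
f(x_i)\geq u_i\quad(i\in I),\qquad f(x_i)<u_i-\gamma\quad(i\notin I).
$$
We call the largest such $m$ the \emph{index of $\mathcal{F}$ at scale $\gamma$}. For $\gamma=0$ it is the VC subgraph index. For $\gamma>0$ it is at most the fat-shattering dimension of Kearns and Schapire~\cite{ks} at scale $\gamma$, normalized as in~\cite{ahmw}.

\begin{theorem} \label{th2}
Let $\mathcal{F}$ be a countable class of measurable functions from $\X$ to $[0,1]$ whose index at some scale $\gamma\in[0,1)$ is at most $d$, where $d\geq1$. Let
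$$
Z=\sup_{f\in\mathcal{F}}\left|\sum_{i=1}^n\big(f(\xi_i)-\p(f)\big)\right|,\qquad \p(f)=\int f\,d\p .
$$
Then $\E(Z)\leq\gamma n+(1-\gamma)\sqrt{3(d+1)n}$, and for all $x,t>0$
\begin{align*}
\Pr\left(Z\geq\gamma n+(1-\gamma)\left(\sqrt{3(d+1)n}+\sqrt{nx/2}\right)\right)&\leq e^{-x},\\
\Pr\left(Z\geq\gamma n+(1-\gamma)\,t\sqrt n\right)&\leq2M_d(8t^2)\,e^{-2t^2}.
\end{align*}
\end{theorem}

The main theorem of~\cite{ahmw} states that $O\big((d+\log(1/\delta))\ve^{-2}\big)$ observations give $Z/n\leq\gamma+\ve$ with probability $1-\delta$. By Theorem~\ref{th2} it is enough that
$$
n\geq(1-\gamma)^2\left(\sqrt{3(d+1)}+\sqrt{\tfrac12\log(1/\delta)}\right)^2\ve^{-2}.
$$
The way in which $\gamma$ enters Theorem~\ref{th2} is exact. To see this, take Lebesgue measure on $[0,1]$ and the functions $(1-\gamma)\mathds{1}_C+\gamma\mathds{1}_F$, where $C$ runs through a VC class of index $d$ and $F$ through all finite unions of rational intervals. Their index at scale $\gamma$ is at most $d$, and $(Z-\gamma n)/(1-\gamma)$ equals the quantity~\eqref{Zord}.\\

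We do not determine the best constant in place of $3$ in these theorems. Also, for ordinary classes and fixed $d$, the non-explicit bound~\eqref{talagrand} is smaller than Theorem~\ref{th1}\,(b) by a factor of order $t\log t$ as $t\to\infty$.

\section{Applications to information-based complexity: point sets with small integration error} \label{sec:ibc}

A quasi-Monte Carlo rule replaces $\p(f)$ by the average of $f$ over fixed nodes $x_1,\dots,x_n$. Its worst-case error on a class $\mathcal{F}$ is
$$
D_n^{(\mathcal{F},\p)}(x_1,\dots,x_n)=\sup_{f\in\mathcal{F}}\left|\frac1n\sum_{i=1}^nf(x_i)-\p(f)\right|.
$$
For the indicators of a class $\mathcal{C}$ of sets this is the discrepancy $D_n^{(\mathcal{C},\p)}$. For Lebesgue measure and the boxes in $[0,1]^d$ anchored at the origin, which form a VC class of index $d$, it is the star-discrepancy. Heinrich, Novak, Wasilkowski and Wo\'zniakowski~\cite{hnww} deduced from~\eqref{talagrand} that $O(d\ve^{-2})$ nodes suffice for discrepancy $\ve$. We obtain the following explicit statement.

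\begin{theorem} \label{th3}
Let $\mathcal{F}$, $\gamma$ and $d$ be as in Theorem~\ref{th2}, let $\p$ be any probability measure on $(\X,\mathcal{X})$, and let $\ve>0$. For every integer $n\geq3(d+1)\ve^{-2}$ there are points $x_1,\dots,x_n$ with
$$
D_n^{(\mathcal{F},\p)}(x_1,\dots,x_n)\leq\gamma+(1-\gamma)\ve .
$$
In particular, for a countable VC class $\mathcal{C}$ of index $d$ there are $n$ points with $D_n^{(\mathcal{C},\p)}\leq\ve$.
\end{theorem}

\emph{Remark 1:} For VC classes of sets, the corresponding result in~\cite{ais} needs up to $2576\,d(1+\ve)\ve^{-2}$ points.\\

\emph{Remark 2:} For the star-discrepancy, Suzuki~\cite{suz} recently showed by means of bracketing covers that $\lceil5.5052\,d\ve^{-2}\rceil$ points suffice. We have $3(d+1)<5.5052\,d$ for all $d\geq2$. Moreover, Theorem~\ref{th3} uses no property of the boxes other than their index, and it holds for every measure.\\

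\emph{Remark 3:} Many classes of integrands, such as bounded Lipschitz or H\"older balls on a cube, are not VC subgraph classes, so the results of~\cite{ais} do not apply to them. They have finite index at every positive scale and are covered by Theorem~\ref{th3}.\\

The proofs use neither covering numbers nor chaining. Section~\ref{sec:ent} contains an inequality for random point configurations which has nothing to do with VC classes. In Section~\ref{sec:exp} we apply it to those sample points which fall into the set $A$ of an extremal bracket. Undecided points then never have to be classified, and this is why partial classes cause no loss.

\section{An entropy inequality for thinned point configurations} \label{sec:ent}

In this section $\X$ is finite, and $\mu$ is a finite measure with $\mu(x)>0$ for all $x\in\X$. A \emph{configuration} is a finite multiset $\zeta$ of points of $\X$, regarded as a counting measure with total mass $|\zeta|$. By $t\circ\zeta$ we denote the configuration obtained by keeping each point independently with probability $t$. Let $\Pi_\mu$ be the law of the Poisson process with intensity $\mu$. We write $\KL$ for relative entropy, and $H(\zeta\,|\,\mu)$ for the relative entropy of the law of a random configuration $\zeta$ with respect to $\Pi_\mu$. Finally, let
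$$
h(r)=r\log r-r+1,\qquad k(z)=1-(1+z)e^{-z}.
$$
The function $k$ increases from $0$ to $1$ on $(0,\infty)$, and $k(z)/z^2=\int_0^1ue^{-uz}\,du$ decreases. Moreover, $k(\lambda/w)$ is the derivative of $w(1-e^{-\lambda/w})$ with respect to $w$. Hence for $\lambda>0$
\begin{equation} \label{kfacts}
\int_0^1k(\lambda/w)\,dw=1-e^{-\lambda},\qquad\qquad k(\lambda/w)\leq k(\lambda)/w^2\quad(0<w\leq1).
\end{equation}

\begin{proposition} \label{ent}
Let $\eta\leq\zeta$ be random configurations, with an arbitrary joint law, such that $|\zeta|\leq n$. Let $\lambda>0$ and $t_w=k(\lambda/w)$. Then
$$
\int_0^1H(t_w\circ\eta\,|\,t_w\mu)\,dw\leq H(\zeta\,|\,\mu)+\lambda\,\E|\zeta-\eta| .
$$
\end{proposition}

We interpolate between $\zeta$ and a thinning of $\eta$. Let $s,u\geq0$ with $s+u\leq1$. Colour the points of $\zeta$ independently red, blue or white, with probabilities $s$, $u$ and $1-s-u$. Let $R$ consist of the red points of $\zeta$, and let $B$ consist of the blue points of $\eta$. Define
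$$
J(s,u)=\KL\big(\text{law of }(R,B)\,\big\|\,\Pi_{s\mu}\otimes\Pi_{u\mu}\big).
$$
Thus $J(1,0)=H(\zeta\,|\,\mu)$ and $J(0,t)=H(t\circ\eta\,|\,t\mu)$. Let $W_\zeta(x)$ and $W_\eta(x)$ be the numbers of white points of $\zeta$ and of $\eta$ at $x$. For $(s,u)$ in the open triangle put
$$
r(x)=\frac{\E(W_\zeta(x)\,|\,R,B)}{(1-s-u)\mu(x)},\qquad\beta(x)=\frac{\E(W_\eta(x)\,|\,R,B)}{(1-s-u)\mu(x)}.
$$
Then
\begin{equation} \label{means}
0\leq\beta(x)\leq r(x),\qquad\mu(x)\,\E r(x)=\E\zeta(x),\qquad\mu(x)\,\E\beta(x)=\E\eta(x).
\end{equation}

Derivative formulas like those in the next lemma are known for Poisson channels and for thinning; see~\cite{aw,gsv,hjk}.

\begin{lemma} \label{deriv}
The function $J$ is continuous on the closed triangle. In the interior it is smooth, with
$$
\partial_sJ=\sum_x\mu(x)\,\E h(r(x)),\qquad\partial_uJ=\sum_x\mu(x)\,\E h(\beta(x)).
$$
For fixed $s$ and $x$, and every convex function $\Phi$ on $\{0\leq\beta\leq r\}$, the quantity $\E\,\Phi(r(x),\beta(x))$ is non-decreasing in $u$.
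\end{lemma}

\begin{proof}[Proof of Lemma~\ref{deriv}]
Let $\pi$ and $\pi_0$ be the probability mass functions of $(R,B)$ and of $\Pi_{s\mu}\otimes\Pi_{u\mu}$, and let $g=\pi/\pi_0$. The values of $\pi$ are polynomials in $(s,u)$, and in the interior its support is a fixed finite set. The only terms of $\E\log\pi_0$ containing $\log s$ or $\log u$ are $(s\log s)\,\E|\zeta|$ and $(u\log u)\,\E|\eta|$. This gives continuity and smoothness.

Recolouring a white point red multiplies the probability of a colouring by $s/(1-s-u)$. Therefore
$$
(R(x)+1)\,\pi(R+\delta_x,B)=s\mu(x)\,r(x)\,\pi(R,B).
$$
The same identity holds for $\pi_0$ with $1$ in place of $r(x)$, so $g(R+\delta_x,B)=r(x)\,g(R,B)$. When $s$ increases, each white point turns red at rate $1/(1-s-u)$. Hence for a fixed function $\phi$
$$
\partial_s\,\E\phi(R,B)=\E\sum_x\mu(x)\,r(x)\big(\phi(R+\delta_x,B)-\phi(R,B)\big).
$$
We differentiate $J=\E\log g(R,B)$. With $\phi=\log g$ held fixed we get $\sum_x\mu(x)\,\E(r(x)\log r(x))$. Since $\E\,\partial_s\log\pi=0$, the dependence of $g$ on $s$ contributes
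$$
-\E\,\partial_s\log\pi_0=\mu(\X)-\E|R|/s=\sum_x\mu(x)\big(1-\E r(x)\big).
$$
This proves the formula for $\partial_sJ$. The formula for $\partial_uJ$ follows in the same way, by recolouring white points of $\eta$ blue.

Let $u<u'$, and mark the objects belonging to $u'$ with a prime. We obtain the colouring for $u$ from the colouring for $u'$ by whitening each blue point with probability $1-u/u'$. Then $B$ is a thinning of $B'$, so it is independent of $W'_\zeta(x)$ given $(R,B')$. On the other hand, given $\zeta$, $\eta$ and the colouring for $u$, each white point is also white for $u'$ with probability $(1-s-u')/(1-s-u)$. Thus
$$
\E(r'(x)\,|\,R,B)=\frac{\E(W'_\zeta(x)\,|\,R,B)}{(1-s-u')\mu(x)}=r(x).
$$
Likewise $\E(\beta'(x)\,|\,R,B)=\beta(x)$, and Jensen's inequality gives the last assertion.
\end{proof}

The choice $t_w=k(\lambda/w)$ comes from the following elementary inequality.

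\begin{lemma} \label{bell}
For $w>0$ and $0\leq\beta\leq r$ let $z=\lambda/w$, $\ve=e^{-z}$, $v=r-\beta+\ve\beta$, and
\begin{equation} \label{Phi}
\Phi_w(r,\beta)=w\,\ve\,h(v/\ve)=w(v\log v-v+\ve)+\lambda v .
\end{equation}
Then $\Phi_w$ is non-negative and convex in $(r,\beta)$, and
$$
\partial_w\Phi_w(r,\beta)\leq G_w(r,\beta):=h(r)-k(z)\,h(\beta).
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{bell}]
The first two properties are inherited from $h$. Since $\partial_w\ve=z\ve/w$, we have
$$
\partial_w\Phi_w=v\log v-v+(1+z)\ve+z\ve\beta\log(v/\ve).
$$
Using $1-k(z)=(1+z)\ve$ and $r-v=(k(z)+z\ve)\beta$, we get
$$
G_w-\partial_w\Phi_w=r\log r-k(z)\beta\log\beta-v\log v-z\ve\beta\big(1+\log(v/\ve)\big).
$$
This vanishes for $\beta=0$. It is homogeneous of degree one in $(r,\beta)$, again because $r-v=(k(z)+z\ve)\beta$. So we may take $\beta=1$, and have to show that
$$
F(v)=(v+1-\ve)\log(v+1-\ve)-v\log v-z\ve\big(1+\log(v/\ve)\big)\geq0\qquad\text{for }v\geq\ve.
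$$
We have $F(\ve)=0$. The function $vF'(v)=v\log\big(1+(1-\ve)/v\big)-z\ve$ is increasing and vanishes at $v=\ve$. Hence $F\geq0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ent}]
For $0<s<1$, $x\in\X$ and $0<w\leq1$, let $V_w=V_w(s,x)$ be the pair $(r(x),\beta(x))$ belonging to the parameters $(s,t_w(1-s))$. Integrating the derivatives from Lemma~\ref{deriv} along the segment from $(0,t_w)$ to $(1,0)$ gives
\begin{equation} \label{segment}
H(\zeta\,|\,\mu)-H(t_w\circ\eta\,|\,t_w\mu)=\int_0^1\sum_x\mu(x)\,\E\,G_w(V_w)\,ds .
\end{equation}
(This is a continuous form of the sum identity of Csisz\'ar and K\"orner~\cite{ck}.)

Fix $s$ and $x$, and let $w'<w$, so that $t_{w'}>t_w$. By the last assertion of Lemma~\ref{deriv}, and then by Lemma~\ref{bell},
$$
\E\,\Phi_w(V_w)\leq\E\,\Phi_w(V_{w'})\leq\E\,\Phi_{w'}(V_{w'})+\int_{w'}^w\E\,G_\omega(V_{w'})\,d\omega .
$$
The integrand is jointly continuous in $(\omega,w')$. Summing over a partition of $[w_0,1]$, where $0<w_0<1$, and letting the mesh tend to zero, we obtain
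$$
0\leq\E\,\Phi_1(V_1)\leq\E\,\Phi_{w_0}(V_{w_0})+\int_{w_0}^1\E\,G_w(V_w)\,dw .
$$
We multiply by $\mu(x)$, sum over $x$ and integrate over $s$. For $w\geq w_0$ we have $r(x)\leq n/((1-s)(1-t_{w_0})\mu(x))$, so by~\eqref{means} the quantity $\E|G_w(V_w)|$ is $O(1+|\log(1-s)|)$. Thus Fubini's theorem applies, and~\eqref{segment} yields
\begin{equation} \label{almost}
\int_{w_0}^1H(t_w\circ\eta\,|\,t_w\mu)\,dw\leq H(\zeta\,|\,\mu)+\int_0^1\sum_x\mu(x)\,\E\,\Phi_{w_0}(V_{w_0})\,ds .
\end{equation}

It remains to let $w_0\to0$. Let $\ve$ and $v$ be as in Lemma~\ref{bell}, for $w=w_0$ and $(r,\beta)=V_{w_0}$. The pair $(R,B)$ does not record whether a non-red point of $\zeta-\eta$ is blue or white. Hence $(1-s)\mu(x)(r-\beta)$ is the conditional expectation of the number of non-red points of $\zeta-\eta$ at $x$, and is at most $n$. Since $\ve\leq1-t_{w_0}$, we also have $(1-s)\mu(x)\,\ve\beta\leq n$. Thus $v\leq2n/((1-s)\mu(x))$. As $\E v\leq n/\mu(x)$, the integral $\int_0^1\E(v\log v)\,ds$ is bounded above uniformly in $w_0$. By~\eqref{means},
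$$
\sum_x\mu(x)\,\E v=\E|\zeta-\eta|+\ve\,\E|\eta| .
$$
So by~\eqref{Phi} the last term in~\eqref{almost} is at most $\lambda\,\E|\zeta-\eta|+o(1)$ as $w_0\to0$, and the proposition follows.
\end{proof}

\section{The expected value of the supremum of the likelihood ratios} \label{sec:exp}

The index of $\mathcal{B}$ enters only through the next lemma. It rests on the Sauer--Shelah lemma: a family of subsets of an $N$-element set which shatters no $d+1$ elements has at most $\sum_{i\leq d}\binom Ni$ members. We apply it only to completely decided patterns, as can also be done for $\ve$-nets of partial classes; compare~\cite{bct}. Let $T_d(m)=\sum_{i=0}^dm^i/i!$.

\begin{lemma} \label{sauer}
Let $\X$ and $\mu$ be as in Section~\ref{sec:ent}, and let $\mathcal{B}$ have index at most $d$. Let $(A,C)$ be a random element of $\mathcal{B}$, and let $\eta$ be a random configuration all of whose points lie in $A$. Then
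$$
\E\,\mu(\X\setminus C)\leq H(\eta\,|\,\mu)+\log T_d(\mu(\X)).
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{sauer}]
Let $m=\mu(\X)$. For a configuration $S$ let $\omega(S)=\prod_x\mu(x)^{S(x)}/S(x)!$, so that $\Pi_\mu(S)=e^{-m}\omega(S)$. Let $\psi(S)$ be the maximum of $e^{\mu(\X\setminus C')}$ over all $(A',C')\in\mathcal{B}$ such that $S$ lies in $A'$, with $\psi(S)=0$ if there is no such bracket. Call a pair $(S,S')$ of configurations \emph{admissible} if $S$ lies in $A'$ and $S'$ lies outside $C'$ for some $(A',C')\in\mathcal{B}$.

The sum of $\omega(S')$ over all $S'$ outside $C'$ equals $e^{\mu(\X\setminus C')}$. Hence
$$
\int\psi\,d\Pi_\mu\leq e^{-m}\sum_{(S,S')\text{ admissible}}\omega(S)\,\omega(S').
$$
The right-hand side is the expected number of ways to divide the individual points of a Poisson configuration $U\sim\Pi_\mu$ into an admissible pair. By the Sauer--Shelah lemma this number is at most $\sum_{i\leq d}\binom{|U|}{i}$, which has expectation $T_d(m)$. The variational formula for relative entropy now gives
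$$
\E\,\mu(\X\setminus C)\leq\E\log\psi(\eta)\leq H(\eta\,|\,\mu)+\log\int\psi\,d\Pi_\mu\leq H(\eta\,|\,\mu)+\log T_d(m),
$$
as claimed.
\end{proof}

The following lemma lets us pass from samples of fixed size to Poisson processes.

\begin{lemma} \label{depois}
Let $\X$ be finite and let $\p$ have full support. Let $(\xi_1,\dots,\xi_n)$ have an exchangeable law $\mathbb{Q}$, and let $\zeta=\sigma\circ\sum_i\delta_{\xi_i}$ with $0<\sigma<1$. Then
$$
H(\zeta\,|\,\sigma n\p)\leq\sigma\KL(\mathbb{Q}\,\|\,\p^n)-\sigma-\log(1-\sigma).
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{depois}]
Let $\Delta_j$ be the relative entropy of the law of $(\xi_1,\dots,\xi_j)$ with respect to $\p^j$. By the chain rule, exchangeability and convexity, the increments $\Delta_j-\Delta_{j-1}$ are non-decreasing. So $\Delta_j\leq(j/n)\Delta_n$, which is Han's inequality. Conditioning on $|\zeta|$, we get
$$
H(\zeta\,|\,\sigma n\p)\leq\KL\big(\mathrm{Bin}(n,\sigma)\,\|\,\mathrm{Poi}(\sigma n)\big)+\sigma\Delta_n .
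$$
To bound the first term, apply Lemma~\ref{deriv} to a one-point space of mass $n$, with a configuration of exactly $n$ points and with $\eta=0$. Then $r=(n-R)/((1-s)n)$, where $R\sim\mathrm{Bin}(n,s)$. Since $h(r)\leq(r-1)^2$,
$$
\frac{d}{ds}\KL\big(\mathrm{Bin}(n,s)\,\|\,\mathrm{Poi}(sn)\big)=n\,\E h(r)\leq\frac{s}{1-s}.
$$
Integration over $[0,\sigma]$ completes the proof.
\end{proof}

We return to a general probability space. For $0<a<b$ and a bracket $(A,C)$, define $L_{A,C}$ by
\begin{equation} \label{L}
\frac1n\log L_{A,C}=\p_n(A)\log b+\big(1-\p_n(A)\big)\log a+1-b\,\p(C)-a\big(1-\p(C)\big).
\end{equation}
If $A=C$ and $b\,\p(C)+a(1-\p(C))=1$, this is the likelihood ratio of the sample for the density equal to $b$ on $C$ and to $a$ elsewhere. The expected supremum of likelihood ratios is known in coding theory as Shtarkov's sum~\cite{sht}. All our upper bounds follow from the next proposition.

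\begin{proposition} \label{master}
Under the assumptions of Theorem~\ref{th1}, for all $0<a<b$,
$$
\E\Big(\sup_{(A,C)\in\mathcal{B}}L_{A,C}\Big)\leq M_d\big(n\kappa(a,b)\big).
$$
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{master}]
By monotone convergence we may assume that $\mathcal{B}$ is finite. We then replace $\X$ by the finite set of atoms of positive probability in the algebra generated by $\mathcal{B}$. This does not increase the index. Let $\lambda=\log(b/a)$, so that $\kappa(a,b)=b\,k(\lambda)$, and let $y=\max\{n\kappa(a,b),15d\}$.

Write $L^*$ for the maximum of the $L_{A,C}$, and let $X=\log\E(L^*)$. Let $\mathbb{Q}$ be the exchangeable law with density $e^{-X}L^*$ with respect to $\p^n$. From now on the sample has law $\mathbb{Q}$, and $(A,C)$ is a bracket attaining the maximum. By~\eqref{L},
\begin{equation} \label{X}
X=n(b-a)\,\E\,\p(\X\setminus C)-\lambda n\,\E\,\p_n(\X\setminus A)-n(b-1-\log b)-\KL(\mathbb{Q}\,\|\,\p^n).
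\end{equation}

For $0<\sigma<1$ let $\zeta=\sigma\circ\sum_i\delta_{\xi_i}$, let $\eta$ be the restriction of $\zeta$ to $A$, and let $\mu=\sigma nb\,\p$. We apply Lemma~\ref{sauer} to $t_w\circ\eta$ and $t_w\mu$, and integrate over $w$. By~\eqref{kfacts} we have $\int_0^1t_w\,dw=1-a/b$ and $t_w\mu(\X)\leq y/w^2$. So Proposition~\ref{ent} gives
\begin{equation} \label{comb}
\sigma n(b-a)\,\E\,\p(\X\setminus C)\leq H(\zeta\,|\,\mu)+\sigma\lambda n\,\E\,\p_n(\X\setminus A)+\Lambda,\qquad\Lambda:=\int_0^1\log T_d(y/w^2)\,dw .
\end{equation}
Since $\E|\zeta|=\sigma n$, we have $H(\zeta\,|\,\mu)=H(\zeta\,|\,\sigma n\p)+\sigma n(b-1-\log b)$. Therefore~\eqref{X}, \eqref{comb} and Lemma~\ref{depois} imply
$$
\sigma X\leq\Lambda-\sigma-\log(1-\sigma).
$$
If $X\leq0$ there is nothing to prove. Otherwise we take $\sigma=X/(1+X)$ and obtain
\begin{equation} \label{implicit}
X-\log(1+X)\leq\Lambda .
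\end{equation}

Next we estimate $\Lambda$. The numbers $e^{-d}d^d/d!$ decrease in $d$, so they are at most $1/e$. For $m\geq d$ this gives
$$
T_d(m)=\left(\frac{em}{d}\right)^d\sum_{i=0}^de^{-d}\frac{d^i}{i!}\left(\frac dm\right)^{d-i}\leq\left(\frac{em}{d}\right)^d\frac{1+(e-1)d/m}{e}.
$$
We take $m=y/w^2$, so that $d/m\leq w^2/15$. With $\Gamma=d(3+\log(y/d))$, as in~\eqref{M}, we find
$$
\Lambda\leq\Gamma-1+\frac{e-1}{45}\leq\Gamma-0.96 .
$$
Let $X_0=\Gamma+\log(3\Gamma/5)=\log M_d(n\kappa(a,b))$. Since $\Gamma\geq5$, we have $1+X_0\leq3\Gamma/2$. Hence $X_0-\log(1+X_0)\geq\Gamma-\log(5/2)>\Lambda$. The left-hand side of~\eqref{implicit} is increasing for $X>0$, so $X\leq X_0$.
\end{proof}

\section{Proofs of the results of Sections~\ref{sec:int} and~\ref{sec:ibc}}

We shall use that $M_d$ is non-decreasing. We shall also use that the complementary brackets $(\X\setminus C,\X\setminus A)$ form a class of the same index, whose $Z^+$ is the $Z^-$ of $\mathcal{B}$.

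\begin{proof}[Proof of Theorem~\ref{th1}]
For (c), take $a=(1-q)/(1-p)$ and $b=q/p$. If $\p(C)\leq p$ and $\p_n(A)\geq q$, then $L_{A,C}\geq e^{nK}$ by~\eqref{L}. So (c) follows from Proposition~\ref{master} and Markov's inequality.

Now let $\lambda>0$, and take $a=\lambda/(e^\lambda-1)$ and $b=ae^\lambda$. Then $b-a=\lambda$ and
$$
\log L_{A,C}=\lambda n\big(\p_n(A)-\p(C)\big)-n(a-1-\log a).
$$
We have $1-\lambda/2\leq a\leq1$, and hence $\kappa(a,b)=\lambda(1-a)\leq\lambda^2/2$. Hoeffding's lemma for a Bernoulli variable with mean $p_0=(1-a)/\lambda\in[0,1/2]$ gives
$$
a-1-\log a=\log\big(1+p_0(e^\lambda-1)\big)-\lambda p_0\leq\lambda^2/8 .
$$
Applying Proposition~\ref{master} to $\mathcal{B}$ and to the complementary class, we get
\begin{equation} \label{mgf}
\E\big(e^{\lambda Z}\big)\leq2M_d(n\lambda^2/2)\,e^{n\lambda^2/8}.
\end{equation}
Markov's inequality with $\lambda=4t/\sqrt n$ proves (b).

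For (a), take $\lambda=\sqrt{30d/n}$ in~\eqref{mgf}. Then $\Gamma=(3+\log15)d\leq5.7081\,d$, and Jensen's inequality gives
$$
\sqrt{30d/n}\;\E(Z)\leq\frac{15}{4}d+\Gamma+\log\frac{6\Gamma}{5}\leq9.4581\,d+\ell,\qquad\ell:=\log(7d).
$$
The tangent to $\ell$ at $d=35$ shows that $\ell\leq4.502+d/35$. Also $\ell^2/d\leq28/e^2<3.8$. Therefore
$$
\frac{(9.4581\,d+\ell)^2}{d}\leq89.456\,d+18.917\left(4.502+\frac{d}{35}\right)+3.8\leq90(d+1),
$$
and $\E(Z)\leq\sqrt{3(d+1)n}$ follows. Changing one $\xi_i$ changes $Z$ by at most $1$. For such a function the bounded differences inequality~\cite[Theorem 6.2]{blm} states that $\Pr(Z\geq\E(Z)+u)\leq e^{-2u^2/n}$ for $u>0$. With $u=\sqrt{nx/2}$ this completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
Define $s>0$ by $np\,h(1+s)=x$. The inequality $h(1+s)\geq s^2/(2+2s/3)$ gives $nps\leq\sqrt{2npx}+2x/3$. Take $a=1$, $b=1+s$ and $\lambda=\log b$. If $Z^+\geq nps$, then
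$$
\sup\log L_{A,C}\geq\lambda Z^+-np(s-\lambda)\geq x.
$$
Since $\lambda\geq2s/(2+s)$, we have $n\kappa(a,b)=n(s-\lambda)\leq n\,h(1+s)=x/p$.

For $Z^-$ we use the complementary class, with $b=1$, $a=e^{-\lambda}$ and $\lambda=\sqrt{2x/(np)}$. The logarithm of the supremum in Proposition~\ref{master} is then at least $\lambda Z^--np\lambda^2/2$, which is at least $x$ if $Z^-\geq\sqrt{2npx}$. Moreover $n\kappa(a,b)=n\,k(\lambda)\leq n\lambda^2/2=x/p$. In both cases Proposition~\ref{master} and Markov's inequality bound the probability by $M_d(x/p)e^{-x}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $[\gamma,1]$ and independent of the sample. On $\X\times[\gamma,1]$ consider the brackets
$$
A_f=\{(x,u):u\leq f(x)\},\qquad C_f=\{(x,u):u\leq f(x)+\gamma\},\qquad f\in\mathcal{F}.
$$
Two points with the same first coordinate cannot be shattered. So the first coordinates of a shattered set are distinct, and they are $\gamma$-shattered by $\mathcal{F}$. Hence these brackets form a partial VC class of index at most $d$. Let $Z'$ be the quantity~\eqref{Z} for this class and the sample $(\xi_i,U_i)$. For every $x\in\X$,
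$$
\Pr\big((x,U_1)\in A_f\big)\geq\frac{f(x)-\gamma}{1-\gamma},\qquad\Pr\big((x,U_1)\in C_f\big)\leq\frac{f(x)}{1-\gamma}.
$$
Consequently
$$
\frac{Z-\gamma n}{1-\gamma}\leq\overline Z:=\E(Z'\,|\,\xi_1,\dots,\xi_n).
$$
The variable $\overline Z$ has the same mean as $Z'$, and it satisfies~\eqref{mgf} by Jensen's inequality. It changes by at most $1$ when one $\xi_i$ is changed. The three assertions now follow as in the proof of Theorem~\ref{th1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
By Theorem~\ref{th2}, the expectation of $D_n^{(\mathcal{F},\p)}(\xi_1,\dots,\xi_n)$ is at most $\gamma+(1-\gamma)\ve$. Some realization of the sample therefore satisfies this bound. For a class of sets, take its indicator functions and $\gamma=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
Let $p'=\min(p,1-p)$ and $N=\lfloor1/(2p')\rfloor\geq1/(4p')$. In $[0,1]$ with Lebesgue measure, choose $dN$ disjoint intervals of length $2p'/d$, and divide them into $d$ groups of $N$. Consider the sets formed by taking, in each group, an initial segment of one interval. Two points of the same group cannot be shattered, so these sets form a class of index at most $d$. We use this class if $p\leq1/2$, and the class of complements otherwise.

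Choose a member $C$ at random, picking the intervals and the lengths of the segments uniformly and independently. Then $\p(C)$ is distributed symmetrically about $p$, with variance at most $1/d$. So the event $\Omega=\{p-d^{-1/3}\leq\p(C)<p\}$ has probability $1/2-o(1)$. Let $Y$ be the conditional probability, given the sample, that $\Omega$ occurs and $\p_n(C)\geq q$. If $Y>0$, then the event in (c) occurs, even for the countable subclass in which all segments have rational length. Stirling's formula gives $\E(Y)\geq e^{-nK-o(d)}$.

Let $a=(1-q)/(1-p)$ and $b=q/p$, and let $\varphi_C$ equal $b$ on $C$ and $a$ elsewhere. If $\p_n(C)\geq q$, then $\prod_i\varphi_C(\xi_i)\geq e^{nK}$. The inequality $\log\theta\leq-(1-\theta)-(1-\theta)^2/2$, with $\theta=\sqrt{a/b}$, shows that $\kappa\leq2(\sqrt b-\sqrt a)^2$. So if $\p(C),\p(C')\leq p$, then
$$
\p\big(\sqrt{\varphi_C\varphi_{C'}}\big)\leq1-\tfrac12(\sqrt b-\sqrt a)^2\,\p(C\triangle C')\leq e^{-\kappa\,\p(C\triangle C')/4}.
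$$
Let $C'$ be an independent copy of $C$, and let $\tau=m\kappa p'/2$. In each group we distinguish whether or not $C$ and $C'$ use the same interval. Markov's inequality then gives
$$
\E(Y^2)\leq e^{-nK}\,\E\,e^{-n\kappa\,\p(C\triangle C')/4}\leq e^{-nK}\left(\frac{2}{N\tau}+\frac{1}{\tau^2}\right)^d\leq e^{-nK}\left(\frac{17}{m\kappa}\right)^d,
$$
where the last step uses $N\geq1/(4p')$ and $m\kappa\geq4/p'^2$. The proposition follows from $\Pr(Y>0)\geq(\E Y)^2/\E(Y^2)$.
\end{proof}

\end{document}
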